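# A COMMON SET OF CONTROLS FOR ADDITIVELY SEPARABLE MODELS WITH A HIGH DIMENSIONAL COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-double selection for a nonlinear treatment response runs a first stage for each of $K$ series terms, and may collect $Ks$ controls when each first stage needs $s$. This paper asks whether the factor $K$ is real. Suppose that every unit-norm function in the span of the series has an $s$-term first stage with error $\xi$, and that the controls satisfy a sparse eigenvalue condition. Then a single set of $(1+\eta)s$ controls serves the whole span, with error of order $\xi/\eta^2$ and no dependence on $K$. For other norms on the span the bound is multiplied by a type 2 constant, whose order is attained for $\ell_r$ norms with $1\le r\le 2$. For independent covariates, a version with absolute constants holds for the propensity scores of all treatment events. The proof yields a selection rule which keeps at most $(2+o_P(1))s$ controls when the outcome equation is also sparse. Under light tails and series regularity conditions, one least squares fit on these controls gives valid inference for a prescribed list of linear functionals. For spline-type dictionaries the growth conditions are $K^2/n\to0$ and $s^2\log^2(L\vee n)/n\to0$, where $L$ is the number of candidate controls.

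*Key words:* additively separable models, post-double selection, common support, sparse approximation, series estimation

## 1. Introduction

A researcher who estimates the slope of a treatment must find the controls that predict the treatment. A researcher who estimates a response curve must find the controls that predict every function of the treatment. The second task looks much larger. Kozbur (2013) carries it out in the model $E[y|x,z]=g_1(x)+g_2(z)$ by extending the post-double selection method of Belloni, Chernozhukov and Hansen (2014). Each of the $K$ series terms for $g_1$ is assumed to have an approximately $s$-sparse first stage, and the selected sets are pooled. The pooled set can have order $Ks$ elements, and the growth condition carries a factor $K^{3/2}$.

Sparsity of the individual series terms depends on the basis, although the series estimator does not. The later version of that paper, Kozbur (2021), therefore considers all functions in the span. Its sparsity condition (Assumption 6 in arXiv:1503.05436) requires their approximations to have a common support.

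This paper asks whether a common support has to be assumed. If every function in the span has its own $s$ approximately sufficient controls, how many controls are needed for all of them at once? With exact sparsity the answer is $s$, since a generic linear combination uses every relevant control. That argument says nothing about approximate sparsity. The best support can then change from one function to the next, and the union of these supports can be the whole dictionary.

Theorem 1 shows that, under a sparse eigenvalue condition of order $3s$, the answer is $(1+\eta)s$ for any $\eta\in(0,1]$. The approximation error grows by a factor that depends only on $\eta$ and the condition number. Theorem 2 gives a counterpart for independent covariates which involves no dictionary. Theorem 3 turns the proof of Theorem 1 into an inference procedure.

The closest mathematical results come from approximation theory and functional analysis. Dahlke, Novak and Sickel (2006, 2007) show that, for operators between Hilbert spaces, best $s$-term approximation in a stable basis or frame does not improve in order on linear approximation from an arbitrary subspace. For control selection the subspace must be spanned by dictionary terms, and Theorem 1 provides this. Litvak and Tikhomirov (2018) compare adaptive and fixed supports in mean square for a Gaussian vector in an orthonormal basis; Lemma 1 below extends that comparison to overcomplete dictionaries. The factorization theorems of Nikishin (1970) and Maurey (1974) are the model for the whole argument. For an orthonormal dictionary with $L=O(s)$, they give a bound of the kind in Theorem 1 after a fraction of the coordinates is removed. Here $L$ is unrestricted, the dictionary may be linearly dependent, and the number of terms is within a factor $1+\eta$ of $s$.

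Inference on one additive component has also been developed through debiasing, by Lu, Kolar and Liu (2020), Bach, Klaassen, Kueck and Spindler (2020), and Gregory, Mammen and Wahl (2021). Sparsity conditions close to $s\log L=o(\sqrt n)$ are familiar there, and this order is in general necessary for root-$n$ inference on a single coefficient (Cai and Guo (2017)). The contribution of Theorem 3 is to reach it with one ordinary regression, in which the number of controls does not grow with $K$.

## 2. The model and the first stage operator

The model is
$$y=g_1(x)+g_2(z)+\epsilon,\qquad E[\epsilon|x,z]=0 .$$
The dictionary $p(x)=(p_1(x),\dots,p_K(x))'$ approximates $g_1$. The dictionary $q(z)=(q_1(z),\dots,q_L(z))'$ approximates $g_2$, and $L$ may exceed the sample size. Let $\mathcal G_2$ be a closed linear space of square integrable functions of $z$ that contains $g_2$ and every $q_j$. The first stage operator $T$ sends a function $h(x)$ to its projection on $\mathcal G_2$. When $\mathcal G_2$ is unrestricted, $Th=E[h(x)|z]$.

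Theorem 1 uses only the linearity of $T$, so it is stated abstractly. Let $X\ne\{0\}$ be a real normed space, $H$ a real Hilbert space, and $T:X\to H$ a linear map. Given $q_1,\dots,q_L\in H$, write $Zb=\sum_jb_jq_j$. Let $M_S$ be the projection onto the orthogonal complement of $\{q_j:j\in S\}$. Coefficient vectors carry the Euclidean norm, and $b_S$ is $b$ with the entries outside $S$ set to zero. The *sparse eigenvalues of order $k$* lie in $[\kappa',\kappa'']$ if
$$\kappa'\|b\|^2\le\|Zb\|^2\le\kappa''\|b\|^2\quad\text{for every }k\text{-sparse }b .$$
The norm of $H$ may be either the population or the empirical $L_2$ norm.

## 3. Common supports

### 3.1. Sparsity over a span

Fix an integer $s\ge1$. For independent standard normal variables $\gamma_i$, define
$$\tau^2=\max_{1\le N\le5s}\ \sup_{\|h_1\|,\dots,\|h_N\|\le1}\ \frac1N\,E\Big\|\sum_{i\le N}\gamma_ih_i\Big\|^2 .$$
This is a Gaussian type 2 constant of $X$, computed on at most $5s$ vectors. If $X$ is an inner product space, then $\tau=1$. For every norm, $1\le\tau\le\sqrt{5s}$.

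**Theorem 1.** *Suppose that the sparse eigenvalues of order $3s$ lie in $[\kappa',\kappa'']$ with $\kappa'>0$, and put $\kappa=\kappa''/\kappa'$. Suppose that for every $h\in X$ there is an $s$-sparse $\theta(h)$ with*
$$\|Th-Z\theta(h)\|\le\xi\|h\| .\tag{1}$$
*Then for each $\eta\in(0,1]$ there is a set $S$ with $|S|\le(1+\eta)s$ such that*
$$\|M_STh\|\le250\,\kappa\,\eta^{-2}\,\tau\,\xi\,\|h\|\qquad\text{for every }h\in X .$$

Neither $L$ nor the dimension of $X$ appears in the bound. The leading case is the span of $p$ with the $L_2$ norm, for which $\tau=1$. Up to constants, sparsity of each function in the span is then equivalent to sparsity with a common support.

The set $S$ cannot in general be found by ranking the controls according to their strongest association with the span. Take an orthonormal dictionary, $X=\mathbb R^K$, and
$$Tv=\xi\,(v_1,\dots,v_K,\ v_1/2,\dots,v_1/2),$$
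where the last entry is repeated $s$ times. Condition (1) holds. The ranking selects the first $K$ controls before any other, and these leave an error $\sqrt s\,\xi/2$. The proof instead accumulates evidence from functions that the current set serves badly.

### 3.2. Sharpness

**Proposition 1.** *The following hold for suitable maps $T$ satisfying (1).*

*(i) Let $1\le r\le2$, $K>s$ and $X=\ell_r^K$. Then $\tau\le\sqrt2\,(5s)^{1/r-1/2}$. For an orthonormal dictionary, every set of fewer than $K$ terms can leave an error of at least $s^{1/r-1/2}\xi$.*

*(ii) For $X=\ell_2^2$ and an orthonormal dictionary, every set of $s$ terms can leave an error of at least $2(s+1)\xi/\pi$.*

*(iii) Without the sparse eigenvalue condition, (1) can hold for $X=\ell_2^K$ with $s=1$ and arbitrarily small $\xi$, while every set of fewer than $K$ terms leaves an error of $1$.*

Thus the factor $\tau$ has the correct order for these norms, some slack $\eta$ is necessary, and the eigenvalue condition cannot be dropped. It is also essential that (1) hold on the span. If it holds only for $p_1,\dots,p_K$, their images may have disjoint supports, and then $Ks$ controls can be needed.

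### 3.3. Propensity scores

The indicators of treatment events form another natural class of first stages. For these, the dictionary can be dispensed with. Write $z=(z_1,\dots,z_d)$, and let $\|\cdot\|_2$ be the population $L_2$ norm.

**Theorem 2.** *Suppose that $z_1,\dots,z_d$ are independent. Suppose that for every measurable set $B$ there is a set $I$ of at most $s$ covariates with*
$$\big\|P(x\in B|z)-P(x\in B|z_I)\big\|_2\le\xi .$$
*Then there is one set $S$ of at most $200s$ covariates such that*
$$\big\|P(x\in B|z)-P(x\in B|z_S)\big\|_2\le10\,\xi\qquad\text{for every measurable }B.$$

The propensity scores may contain interactions of any order. The hypothesis cannot be weakened to half-lines. Let $x$ fall in one of $d$ adjacent intervals, chosen uniformly and independently of $z$, and let a binary $z_k$ decide which half of the $k$th interval it occupies. Each $P(x\le t|z)$ depends on at most one covariate, so $s=1$ and $\xi=0$. Yet no proper subset of the covariates serves every $t$.

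## 4. Estimation

Given $n$ observations, let $P$ and $Z$ be the matrices with rows $p(x_i)'$ and $q(z_i)'$, and let $Y$ be the outcome vector. Write $\langle a,b\rangle_n=a'b/n$, with norm $\|\cdot\|_n$. From here on, $M_S$ is the sample projection off the columns $Z_S$, and $\widehat Q_S=P'M_SP/n$.

A linear functional $a$ is represented by the vector $A=(a(p_1),\dots,a(p_K))'$. Let $\mathcal A$ be a nonrandom list of nonzero vectors of this kind. It may contain, for example, an average derivative and the evaluations on a grid. Fix a tolerance $\delta$ and the penalty level
$$\lambda=c_0\sqrt{\log(L\vee n)/n}.$$
Two kinds of *candidate* coefficient vector are used.

(1) *Outcome candidate.* Let $b_0$ be the $b$ component of a minimizer of $\frac12\|Y-P\beta-Zb\|_n^2+\lambda\|b\|_1$.

(2) *First stage candidates.* Given a set $S$ and $A\in\mathcal A$, put $v=\widehat Q_S^{-1}A$, rescaled so that $\|Pv\|_n=1$. Let $b_A(S)$ minimize $\frac12\|Pv-Zb\|_n^2+\lambda\|b\|_1$.

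Each control has a score, initially zero, and $S$ always denotes the set of controls whose score exceeds $\delta^2$. The procedure repeats one step.

> If some candidate $b$ among $b_0$ and $\{b_A(S):A\in\mathcal A\}$ has $\|b_{S^c}\|>\delta$, choose one such $b$, add $b_j^2$ to the score of each control $j$, and update $S$. Otherwise stop.

Let $\widehat S$ be the final set. Regress $Y$ on $(P,Z_{\widehat S})$, and let $\widehat\beta_1$ be the coefficient on $P$ and $\widehat\epsilon$ the residual vector. The estimate of $g_1$ is $p'\widehat\beta_1$. The usual sandwich variance is
$$\widehat V_A=\frac1n\sum_i\widehat w_i^2\,\widehat\epsilon_i^2,\qquad\widehat w=M_{\widehat S}P\,\widehat Q_{\widehat S}^{-1}A .$$
The procedure is invariant to a change of basis in the span of $p$. For a finite list, each step takes at most $|\mathcal A|$ Lasso fits.

## 5. Regularity and approximation conditions

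All objects may depend on $n$, except for the positive constants $c,C,c_0,\kappa',\kappa''$. Let $m_i=(Tp)(z_i)$ and $W_i=p(x_i)-m_i$, and stack their transposes into $n\times K$ matrices $m$ and $W$. Put
$$\phi=s\log(L\vee n),\qquad\rho=\sqrt{(K+\phi)/n},\qquad k=2s+\lceil K/\log(L\vee n)\rceil .$$

**Assumption 1.** *The observations are i.i.d. from the model of Section 2, with $E[\epsilon^2|x,z]\ge c$ and $E[\exp(\epsilon^2/C)|x,z]\le2$.*

**Assumption 2.** *The first dictionary is normalized so that $E[pp']=I_K$. The smallest eigenvalue of $E[W_iW_i']$ is at least $c$, and $\|p(x_i)\|,\|W_i\|\le\zeta$ almost surely. Also $g_1=p'\beta_1+r_1$ with $nE[r_1^2]\to0$.*

These are the customary identification and undersmoothing conditions; see Newey (1997).

**Assumption 3.** *(i) $g_2=q'\beta_2+r_2$, where $\beta_2$ is $s$-sparse and $E[r_2^2]=O(\rho^2)$.*

*(ii) There is $\xi=O_P(\rho)$ such that every $v\in\mathbb R^K$ has an $s$-sparse $\theta$ with $\|mv-Z\theta\|_n\le\xi\|v\|$.*

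The support in (ii) may vary freely with $v$.

**Assumption 4.** *(i) For some $\ell_n\to\infty$, the sparse eigenvalues of $Z'Z/n$ of order $\ell_nk$ lie in $[\kappa',\kappa'']$ with probability tending to one.*

*(ii) For all unit vectors $v$, all $k$-sparse unit vectors $u$, and all integers $j\ge2$,*
$$E\,|(u'q(z_i))(v'W_i)|^j\le j!\,C^j\zeta^{j-2}.$$

Part (ii) holds if the variables $u'q(z_i)$ are uniformly sub-exponential and $E[W_iW_i'|z_i]$ is bounded in operator norm.

**Assumption 5.** *$\zeta^2(K+\phi)/n\to0$ and $\phi^2/n\to0$. The tolerance satisfies $\rho/\delta\to0$ and $\delta^2(\sqrt n+\zeta^2)\to0$.*

Since $K\le\zeta^2$, the first two conditions guarantee that such a tolerance exists. When $\zeta^2=O(K)$, as for regular splines, they reduce to
$$K^2/n\to0\qquad\text{and}\qquad\phi^2/n\to0 .\tag{2}$$
The first is Newey's condition for a series regression without controls. The second is the condition of Belloni, Chernozhukov and Hansen (2014) for a single slope.

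## 6. Inference and asymptotic normality

The benchmark is the infeasible estimator $\widetilde\beta_1=\beta_1+(W'W)^{-1}W'\epsilon$, which has the first stage removed exactly and no approximation bias.

**Theorem 3.** *Suppose that Assumptions 1–5 hold, and that $c_0$ exceeds a constant depending only on $c$, $C$ and $\kappa''$. Then, for a list $\mathcal A$ of any size:*

*(i) With probability tending to one, the procedure is well defined and stops after at most $9s$ updates. Moreover $|\widehat S|\le(2+o_P(1))s$.*

*(ii) $\displaystyle\sup_{A\in\mathcal A}\sqrt n\,|A'(\widehat\beta_1-\widetilde\beta_1)|/\|A\|\xrightarrow{p}0$.*

*(iii) For every nonrandom sequence $A\in\mathcal A$,*
$$\sqrt n\,\widehat V_A^{-1/2}A'(\widehat\beta_1-\beta_1)\xrightarrow{d}N(0,1).$$

Part (iii) applies to $a(g_1)=A'\beta_1+a(r_1)$ whenever $\sqrt n\,a(r_1)/\|A\|\to0$. The count in (i) is $s$ controls for the outcome and $s$ for the treatment, as it would be for a single slope with known supports.

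Assumption 3(ii) is stronger than the termwise condition of Kozbur (2013), but the theorem also covers that condition. If each column of $m$ has an $s$-term approximation with error $O_P(\sqrt{\phi/n})$, then Assumption 3(ii) holds with $Ks$ in place of $s$. For $\zeta^2=O(K)$, condition (2) then becomes $K\phi/\sqrt n\to0$. The condition in Kozbur (2013) is $K^{3/2}\phi\,n^{-1/2+2/\nu}\to0$, where $\nu$ is the number of moments. That paper allows heavier tails and nonlinear functionals.

## 7. Conclusion

Under a sparse eigenvalue condition, approximate sparsity of the first stage over a span implies an approximate common support of nearly the same size. Under the conditions of Section 5, a response curve can therefore be estimated with about as many controls as a slope. The best dependence on $\eta$ in Theorem 1 is not determined here. Theorem 3 permits the list of all linear functionals, but no efficient implementation is claimed for that case.

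## 9. Appendix: Proofs of the main results

### 9.1. Conventions

Matrix norms are operator norms unless marked $F$ for Frobenius. The abbreviation "w.p.a.1" means with probability approaching one. In Theorem 1, $\theta(h)$ is taken to be a best $s$-term approximation of $Th$, with ties broken by a fixed ordering of the supports. It is then Borel on finite dimensional subspaces, and $\|\theta(h)\|\le\|Th\|/\sqrt{\kappa'}$. The Hermite and Hoeffding decompositions are used as in O'Donnell (2014, Chapters 11 and 8). The four lemmas are in Section 9.6.

### 9.2. Proof of Theorem 1

There are finitely many sets $S$, so the case $\xi=0$ follows by taking limits. Assume $\xi>0$, and put
$$\delta^2=6\cdot94^2\,\kappa\,\eta^{-4}\tau^2\xi^2/\kappa' .$$
Start with zero scores, and let $S$ be the set of indices whose score exceeds $\delta^2$. As long as some $h$ with $\|h\|\le1$ has $\|\theta(h)_{S^c}\|>\delta$, choose such an $h$ and add $\theta_j(h)^2$ to the score of each $j$.

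Suppose that $N$ steps have been made, with $1\le N\le5s$, using $h_1,\dots,h_N$. Lemma 1 gives a set $J$ with $|J|\le(1+\eta/3)s$ and
$$\sum_i\|\theta(h_i)_{J^c}\|^2\le(\eta/6)N\delta^2 .$$
Lemma 2 with $\alpha=\eta/6$ gives
$$N\le3|J|\le4s,\qquad|S|\le(1+\eta/2)(1+\eta/3)s\le(1+\eta)s .$$
In particular step $5s$ is never reached, and the process stops. At that point every $h$ with $\|h\|\le1$ satisfies
$$\|M_STh\|\le\xi+\|Z\theta(h)_{S^c}\|\le\xi+\sqrt{\kappa''}\,\delta\le(1+94\sqrt6)\,\kappa\eta^{-2}\tau\xi .$$
Since $1+94\sqrt6<250$, the theorem follows. ∎

### 9.3. Proof of Proposition 1

(i) Let $G=\sum_{i\le N}\gamma_ih_i$ with $\|h_i\|_r\le1$. Since $r\le2$,
$$E\|G\|_r^r\le\sum_j\Big(\sum_ih_{ij}^2\Big)^{r/2}\le N .$$
The map $\gamma\mapsto\|G\|_r$ is $\sqrt N$-Lipschitz, so its variance is at most $N$. Hence $E\|G\|_r^2\le2N^{2/r}$, which bounds $\tau$.

Let $T$ be the identity from $\ell_r^K$ to $\ell_2^K$, with the coordinate dictionary. If $\|h\|_r=1$, the entries beyond the $s$ largest are at most $s^{-1/r}$ in absolute value. Their squares therefore sum to at most $s^{1-2/r}$, and (1) holds with $\xi=s^{1/2-1/r}$. A set that omits $j$ leaves an error of $1$ at the $j$th coordinate vector.

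(ii) Let $L=s+1$ and $T(\cos t,\sin t)=\sum_{j\le L}\cos(t-\pi j/L)\,q_j$. For each $t$, some coefficient is at most $\xi=\pi/(2L)$ in absolute value, so (1) holds. A set that omits $j$ leaves an error of at least $1$ at $t=\pi j/L$.

(iii) Let $T$ be the identity on $\ell_2^K$, and let the dictionary be a $\xi$-net of the unit sphere. Any set of fewer than $K$ terms is orthogonal to some unit vector. ∎

Up to scale, the maps in (i) and (ii) are conditional expectation operators. Let $z$ be uniform on $\{-1,1\}^L$, and let $p_l(x)=\sqrt2\cos(\pi lx)$ on $[0,1]$. Given a matrix $\Gamma$ and a small $a>0$, give $x$ the conditional density $1+a\sum_{j,l}\Gamma_{jl}z_jp_l(x)$. Then $E[p_l(x)|z]=a\sum_j\Gamma_{jl}z_j$.

### 9.4. Proof of Theorem 2

The minimax step and the fixed point below adapt Maurey's factorization and extrapolation arguments. The Gaussian sign identities are those used in proofs of Grothendieck's inequality.

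If the theorem failed, each of the finitely many sets $S$ would fail for some event. These events generate a finite partition, so it suffices to treat $x\in\{1,\dots,K\}$. Identify functions of $x$ with vectors $h\in\mathbb R^K$, and let $Th=E[h(x)|z]$.

Write the Hoeffding decomposition as $Th=\sum_U(Th)_U$, with $U\subset\{1,\dots,d\}$. Then
$$\|Th-E[Th|z_I]\|_2^2=\sum_{U\not\subset I}\|(Th)_U\|_2^2 .$$
Define positive semidefinite matrices $B_U$ by $h'B_Uh=\|(Th)_U\|_2^2$. A sign vector has the form $2\cdot1_B-1$. So each $h\in\{-1,1\}^K$ has a set $I(h)$ with $|I(h)|\le s$ and
$$\sum_{U\not\subset I(h)}h'B_Uh\le4\xi^2 .\tag{3}$$
For a $K\times K$ correlation matrix $R$, and for $t\in[0,1]^d$ with $\sum_jt_j\le s$, put
$$F(t,R)=\sum_{U\ne\emptyset}\Big(1-100\min_{j\in U}t_j\Big)_+\operatorname{tr}(B_UR).$$
The function $F$ is continuous, convex in $t$ and linear in $R$. Both variables range over compact convex sets.

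*Step 1: each $R$ has a $t$ with $F(t,R)\le200\xi^2$.* If $G\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$, and $h=\operatorname{sign}G$, then
$$E[hh']=\tfrac2\pi\arcsin\Sigma\ \ \text{(entrywise)},\qquad E[hG']=\sqrt{2/\pi}\;\Sigma .$$
Thus $\Sigma\mapsto\frac12R+\frac1\pi\arcsin\Sigma$ is a continuous self-map of the correlation matrices. Let $\Sigma$ be a fixed point, which exists by Brouwer's theorem. Then $R+E[hh']=2\Sigma$, so both $R$ and $E[hh']$ are bounded by $2\Sigma$ in the semidefinite order. Set $t_j=P(j\in I(h))$.

Fix $U$ with $\min_{j\in U}t_j<1/100$. The event $\mathcal E=\{U\subset I(h)\}$ has probability below $1/100$. Put $f=(Th)_U$, $f^0=(TG)_U$ and $\sigma^2=\operatorname{tr}(B_U\Sigma)$. Taking expectations over $G$ gives
$$E\|f^0\|_2^2=\sigma^2,\quad E\|f^0\|_2^4\le3\sigma^4,\quad E\|f\|_2^2\le2\sigma^2,\quad E\langle f,f^0\rangle=\sqrt{2/\pi}\,\sigma^2 .$$
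By Hölder's inequality, $E[\langle f,f^0\rangle1_{\mathcal E}]\le\sqrt2\,(3/100)^{1/4}\sigma^2$. Since $\sqrt{2/\pi}-\sqrt2\,(3/100)^{1/4}>1/5$,
$$\sigma^2/5\le E[\langle f,f^0\rangle1_{\mathcal E^c}]\le\sigma\big(E[\|f\|_2^2\,1_{\mathcal E^c}]\big)^{1/2}.$$
It follows that
$$\operatorname{tr}(B_UR)\le2\sigma^2\le50\,E\big[h'B_Uh\,1\{U\not\subset I(h)\}\big].$$
Summing over these $U$ and using (3) proves the claim.

*Step 2.* By the minimax theorem, a single $t^*$ satisfies $F(t^*,R)\le200\xi^2$ for all $R$. Let $S=\{j:t_j^*>1/200\}$, so that $|S|\le200s$. Every $U\not\subset S$ has weight at least $1/2$ in $F(t^*,\cdot)$. Taking $R=hh'$ with $h=2\cdot1_B-1$ gives $\sum_{U\not\subset S}h'B_Uh\le400\xi^2$. The left side is four times the squared error for $B$. ∎

### 9.5. Proof of Theorem 3

Fix $\eta\in(0,1]$, and let $S^*$, $\Gamma$ and $R$ be as in Lemma 4. The symbols $r_1$ and $r_2$ also denote the vectors of sample values. Note that $K+\phi\le k\log(L\vee n)\le3(K+\phi)$, so $\lambda\sqrt k$ has exact order $\rho$. Normalize $\|A\|=1$. The $O_P$ bounds in Steps 1–4 are uniform over $\mathcal A$.

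*Step 1: the candidates.* If $\|Pv\|_n=1$, then $\|v\|\le c_1^{-1/2}$ and $Pv=Z\Gamma v+Rv+Wv$. For large $c_0$, Lemma 4(b) shows that w.p.a.1 the noise condition of Lemma 3 holds with $e=Wv$ for all such $v$ at once. Hence the Lasso coefficient $b(v)$ of $Pv$ on $Z$ satisfies
$$\sup_{\|Pv\|_n=1}\|b(v)-\Gamma v\|=O_P(\rho).\tag{4}$$
Let $M_P$ be the projection off the columns of $P$. The vector $b_0$ is a Lasso coefficient for the design $M_PZ$ and the response
$$M_PY=M_PZ\beta_2+M_P(r_1+r_2)+M_P\epsilon .$$
By Lemma 4(d), this design has sparse eigenvalues in $[c_2,\kappa'']$ at any fixed multiple of $k$. Lemmas 3 and 4(e) give
$$\|b_0-\beta_2\|=O_P(\rho).\tag{5}$$

*Step 2: termination.* Let $J=S^*\cup\operatorname{supp}\beta_2$, so that $|J|\le(2+\eta)s$. By (4) and (5), every possible candidate has $\|b_{J^c}\|^2\le\alpha\delta^2$, with a common $\alpha=O_P(\rho^2/\delta^2)=o_P(1)$.

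On the event $\alpha\le1/3$, apply Lemma 2 to each initial segment of the updates. There are at most $3|J|\le9s$ updates, and every set reached has size at most $(1+3\alpha)|J|\le6s$. By Lemma 4(d), the matrix $\widehat Q_S$ has eigenvalues at least $c_2$ at each of these sets, so the next step is well defined. Since $\eta$ is arbitrary, (i) follows.

*Step 3: the weights.* Write $S=\widehat S$ and $\widehat v=\widehat Q_S^{-1}A$, so that $\|\widehat v\|\le1/c_2$. The stopping rule, (4) and (5) give
$$\|(\Gamma\widehat v)_{S^c}\|=O_P(\delta),\qquad\|(\beta_2)_{S^c}\|=O_P(\delta).\tag{6}$$
Decompose $\widehat w=M_SP\widehat v=W\widehat v+d$, where
$$d=M_S\{Z(\Gamma\widehat v)_{S^c}+R\widehat v\}-(I-M_S)W\widehat v .$$
By (6) and Lemma 4(b),(c), $\|d\|_n=O_P(\delta)$. Also $d=Zu+R\widehat v$ for a vector $u$ supported on $S\cup S^*$, and the sparse eigenvalue bound gives $\|u\|=O_P(\delta)$.

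Put $\bar Q=W'W/n$, $\widetilde v=\bar Q^{-1}A$ and $\widetilde w=W\widetilde v$. Then
$$A=P'\widehat w/n=\bar Q\widehat v+m'W\widehat v/n+P'd/n .$$
The last two terms are $O_P(\delta)$. Therefore
$$\|\widehat v-\widetilde v\|=O_P(\delta),\qquad\|\widehat w-\widetilde w\|_n=O_P(\delta).\tag{7}$$

*Step 4: the expansion.* Since $P'\widehat w/n=A$ and $Z_S'\widehat w=0$,
$$A'(\widehat\beta_1-\widetilde\beta_1)=\langle\widehat w-\widetilde w,\epsilon\rangle_n+\langle\widehat w,Z(\beta_2)_{S^c}+r_2\rangle_n+\langle\widehat w,r_1\rangle_n .$$
The first term equals
$$(\widehat v-\widetilde v)'W'\epsilon/n+u'Z'\epsilon/n+\widehat v'R'\epsilon/n .$$
This is $O_P(\delta\rho)$ by (7), Lemma 4(e), and $\|u\|_1\le\sqrt{8s}\,\|u\|$. The second term equals
$$\langle d,Z(\beta_2)_{S^c}+r_2\rangle_n+\widehat v'W'Z(\beta_2)_{S^c}/n+\widehat v'W'r_2/n=O_P\big(\delta^2+\rho\delta+\zeta\rho/\sqrt n\big).$$
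The third term is $o_P(n^{-1/2})$ by Assumption 2. Since $\sqrt n\,\delta^2\to0$ and $\zeta\rho\to0$, (ii) follows.

*Step 5: normality and the variance.* The weights $\widetilde w$ depend only on the design. W.p.a.1, $\|\widetilde w\|_n^2\in[1/2,1/c_1]$ and $\max_i|\widetilde w_i|\le\zeta/c_1$. Hence
$$V=n^{-1}\sum_i\widetilde w_i^2\,E[\epsilon_i^2|x_i,z_i]$$
is bounded above and away from zero, and $n^{-2}\sum_i\widetilde w_i^4=O_P(\zeta^2/n)=o_P(1)$. Conditionally on the design, Lyapunov's theorem and Chebyshev's inequality give
$$\sqrt{n/V}\,\langle\widetilde w,\epsilon\rangle_n\xrightarrow{d}N(0,1),\qquad\|\widetilde w\epsilon\|_n^2-V\xrightarrow{p}0,$$
where products of vectors are entrywise.

Let $\Pi$ be the projection onto the columns of $(P,Z_S)$. Then
$$\Delta:=\widehat\epsilon-\epsilon=(I-\Pi)\{r_1+r_2+Z(\beta_2)_{S^c}\}-\Pi\epsilon .$$
By Lemma 4(d),(e), $\|\Pi\epsilon\|_n\le c_2^{-1/2}(\|P'\epsilon/n\|+\|Z_S'\epsilon/n\|)=O_P(\rho)$. Together with (6), this gives $\|\Delta\|_n=O_P(\delta)$. Therefore
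$$\begin{aligned}\|\widehat w\widehat\epsilon-\widetilde w\epsilon\|_n&\le\|(\widehat w-\widetilde w)\epsilon\|_n+\|\widetilde w\Delta\|_n+\|(\widehat w-\widetilde w)\Delta\|_n\\&=O_P\big(\delta\sqrt{\log n}+\zeta\delta+\sqrt n\,\delta^2\big)=o_P(1).\end{aligned}$$
Thus $\widehat V_A/V\xrightarrow{p}1$. Since $A'(\widetilde\beta_1-\beta_1)=\langle\widetilde w,\epsilon\rangle_n$, part (iii) follows from (ii). ∎

### 9.6. Lemmas

The first lemma finds a common support in mean square. In an overcomplete dictionary there is no linear coefficient map to start from. The proof recovers an approximate one through a Gaussian form of the linearity test of Blum, Luby and Rubinfeld (1993).

**Lemma 1.** *Under the conditions of Theorem 1, let $N\le5s$ and $\|h_1\|,\dots,\|h_N\|\le1$. There is a set $J$ with $|J|\le(1+\eta/3)s$ and*
$$\sum_{i\le N}\|\theta(h_i)_{J^c}\|^2\le94^2\,\kappa\,\eta^{-3}N\tau^2\xi^2/\kappa' .$$

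*Proof.* For a standard normal vector $\gamma\in\mathbb R^N$, put
$$G(\gamma)=\sum_i\gamma_ih_i,\qquad f(\gamma)=\theta(G(\gamma)),\qquad e(\gamma)=TG(\gamma)-Zf(\gamma).$$
Then $f$ is square integrable, and $E\|e(\gamma)\|^2\le\Lambda^2:=N\tau^2\xi^2$.

Let $\gamma^*$ be an independent copy of $\gamma$, and let $u=(\gamma+\gamma^*)/\sqrt2$. The vector
$$F=f(u)-\{f(\gamma)+f(\gamma^*)\}/\sqrt2$$
is $3s$-sparse. By linearity of $T$, $ZF=\{e(\gamma)+e(\gamma^*)\}/\sqrt2-e(u)$. Hence $E\|F\|^2\le(1+\sqrt2)^2\Lambda^2/\kappa'$.

Write $f=\sum_{l\ge0}f^{(l)}$ for the decomposition by Hermite degree. Since $E[f^{(l)}(\gamma)|u]=2^{-l/2}f^{(l)}(u)$,
$$E[F|u]=\sum_{l\ge0}\big(1-2^{(1-l)/2}\big)f^{(l)}(u).$$
Every multiplier with $l\ne1$ has absolute value at least $1-2^{-1/2}$. Orthogonality and Jensen's inequality give
$$E\|f-f^{(1)}\|^2\le68\,\Lambda^2/\kappa' .\tag{8}$$

Let $J=\{j:P(f_j\ne0)>1-\eta/4\}$. Since $f$ is $s$-sparse, $|J|\le s/(1-\eta/4)\le(1+\eta/3)s$. For a standard normal variable $g$ and any event $B$,
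$$E[g^21_B]\ge\int_0^\infty\big(P(B)-\sqrt{2t/\pi}\big)_+dt=\frac\pi6P(B)^3 .$$
For $j\notin J$, apply this to the centered Gaussian variable $f_j^{(1)}$ and the event $\{f_j=0\}$. It gives
$$E(f_j-f_j^{(1)})^2\ge\frac{\pi\eta^3}{384}\,E(f_j^{(1)})^2,$$
and so $Ef_j^2\le124\,\eta^{-3}E(f_j-f_j^{(1)})^2$. By (8), $E\|f_{J^c}\|^2\le92^2\eta^{-3}\Lambda^2/\kappa'$. Consequently
$$\Big(\sum_i\|M_JTh_i\|^2\Big)^{1/2}=\big(E\|M_JTG\|^2\big)^{1/2}\le\Lambda+\big(\kappa''E\|f_{J^c}\|^2\big)^{1/2}\le93\sqrt\kappa\,\eta^{-3/2}\Lambda .$$

Finally, $M_JZ\theta(h_i)=Zb$ for a $3s$-sparse vector $b$ that agrees with $\theta(h_i)$ outside $J$. Thus
$$\sqrt{\kappa'}\,\|\theta(h_i)_{J^c}\|\le\|M_JZ\theta(h_i)\|\le\|M_JTh_i\|+\xi .$$
The lemma follows from Minkowski's inequality and $\sqrt N\xi\le\Lambda$. ∎

The second lemma converts a bound in mean square into a bound on the length of the scoring process.

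**Lemma 2.** *Let $\delta>0$ and $b_1,\dots,b_N\in\mathbb R^L$. Put $\sigma_{ij}=\sum_{l\le i}b_{lj}^2$ and $S_i=\{j:\sigma_{ij}>\delta^2\}$, with $S_0=\emptyset$. Suppose that $\|(b_i)_{S_{i-1}^c}\|>\delta$ for every $i$. Suppose also that $\sum_i\|(b_i)_{J^c}\|^2\le\alpha N\delta^2$ for some set $J$ and some $\alpha\le1/3$. Then $N\le3|J|$ and $|S_N|\le(1+3\alpha)|J|$.*

*Proof.* Let $\Psi_i=\sum_j\min(\sigma_{ij},2\delta^2)$. At step $i$, each $j\notin S_{i-1}$ raises $\Psi$ by at least $\min(b_{ij}^2,\delta^2)$. These amounts sum to at least $\delta^2$, so
$$N\delta^2\le\Psi_N\le2\delta^2|J|+\alpha N\delta^2 .$$
This gives $N\le3|J|$. The scores outside $J$ sum to at most $\alpha N\delta^2$, so $|S_N\setminus J|\le\alpha N\le3\alpha|J|$. ∎

The third lemma is a variant of the Lasso bound of Bickel, Ritov and Tsybakov (2009). Its noise condition allows a few score coordinates to exceed $\lambda$, which lets one penalty level serve the whole span.

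**Lemma 3.** *Let $D'D/n$ have sparse eigenvalues of integer order $\bar k\ge784\,k\kappa_2/\kappa_1$ in $[\kappa_1,\kappa_2]$, with $\kappa_1>0$. Let $U=D\theta+r+e$, where $\theta$ is $k$-sparse and $\max_{|J|\le k}\|D_J'e/n\|\le\lambda\sqrt k/2$. Then every minimizer $b$ of $\frac12\|U-Db\|_n^2+\lambda\|b\|_1$ satisfies*
$$\|b-\theta\|\le\max\Big\{\frac{56\lambda\sqrt k}{\kappa_1},\ \frac{\|r\|_n^2}{\lambda\sqrt k}\Big\}.$$

*Proof.* Put $d=b-\theta$. Outside its $k$ largest entries, $D'e/n$ is bounded by $\lambda/2$. Hence
$$|\langle e,Dd\rangle_n|\le\tfrac\lambda2\big(\sqrt k\|d\|+\|d\|_1\big).$$
Also $\|\theta\|_1-\|b\|_1\le2\sqrt k\|d\|-\|d\|_1$ and $\langle r,Dd\rangle_n\le\|r\|_n^2+\frac14\|Dd\|_n^2$. Comparing the objective at $b$ and at $\theta$ gives
$$\tfrac14\|Dd\|_n^2+\tfrac\lambda2\|d\|_1\le\|r\|_n^2+\tfrac52\lambda\sqrt k\|d\| .$$
If the second bound in the statement fails, the right side is at most $\frac72\lambda\sqrt k\|d\|$, and so $\|d\|_1\le7\sqrt k\|d\|$.

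Order the entries of $d$ by decreasing size and split them into blocks of length $\bar k$. The norms of the blocks after the first sum to at most $\|d\|_1/\sqrt{\bar k}$. Therefore
$$\|Dd\|_n\ge\sqrt{\kappa_1}\,\|d\|-2\sqrt{\kappa_2/\bar k}\,\|d\|_1\ge\tfrac12\sqrt{\kappa_1}\,\|d\| .$$
It follows that $\kappa_1\|d\|^2/16\le\frac72\lambda\sqrt k\|d\|$, which is the first bound. ∎

**Lemma 4.** *Under the conditions of Theorem 3, fix $\eta\in(0,1]$. The following hold w.p.a.1, for positive constants $c_1,c_2,C_1$.*

*(a) The eigenvalues of $P'P/n$ and $W'W/n$ lie in $[c_1,2]$.*

*(b) $\max_{|J|\le k}\|Z_J'W/n\|\le C_1\sqrt{k\log(L\vee n)/n}$. The same maximum over $|J|\le\ell k$ is $O_P(\rho)$ for each fixed $\ell$.*

*(c) $m=Z\Gamma+R$, where $\Gamma$ and $R$ depend only on the design, and the nonzero rows of $\Gamma$ lie in a set $S^*$ with $|S^*|\le(1+\eta)s$. Moreover $\|R\|/\sqrt n=O_P(\rho)$ and $\|m'W/n\|=O_P(\rho)$.*

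*(d) For each fixed $\ell$, $\|Zu-Pv\|_n^2\ge c_2(\|u\|^2+\|v\|^2)$ for all $v$ and all $\ell k$-sparse $u$. The constant $c_2$ does not depend on $\ell$.*

*(e) $\|Z'\epsilon/n\|_\infty$ and $\|Z'M_P\epsilon/n\|_\infty$ are at most $\lambda/2$. Also $\|P'\epsilon/n\|+\|W'\epsilon/n\|=O_P(\rho)$, $\|R'\epsilon/n\|=O_P(\rho^2)$, $\|W'r_2/n\|=O_P(\zeta\rho/\sqrt n)$, and $\max_i|\epsilon_i|=O_P(\sqrt{\log n})$.*

*Proof.* (a) Since $T$ is a projection, $E[W_iW_i']\le I_K$. Each Gram matrix differs from its mean by at most $\zeta^2K/n\to0$ in expected squared Frobenius norm. Take $c_1=\min(c,1)/2$.

(b) The variables $(u'q(z_i))(v'W_i)$ have mean zero, because $W_i$ is orthogonal to $\mathcal G_2$. By Assumption 4(ii) and Bernstein's inequality, their average exceeds $2C\sqrt{t/n}+C\zeta t/n$ in absolute value with probability at most $2e^{-t}$.

Take $1/4$-nets of the unit spheres for $v$ and for $u$ on each support. There are at most $L^k9^{k+K}$ pairs, and the operator norm is at most twice the maximum over the nets. Apply the union bound with $t=7k\log(L\vee n)$, and note that $\zeta\sqrt{t/n}=O(\zeta\rho)\to0$. Larger sets are split into blocks of size $k$.

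(c) Apply Theorem 1 to the map $v\mapsto mv$ from $\ell_2^K$ to $(\mathbb R^n,\|\cdot\|_n)$, using Assumptions 3(ii) and 4(i). Let $S^*$ minimize $\|M_Sm\|$ over $|S|\le(1+\eta)s$, and put $R=M_{S^*}m$. Then $\|R\|/\sqrt n=O_P(\rho)$. By (a), $\|m\|/\sqrt n\le3$, so $\|\Gamma\|\le3/\sqrt{\kappa'}$. Now $m'W/n=\Gamma'Z'W/n+R'W/n$ is $O_P(\rho)$ by (a) and (b).

(d) Expand
$$\|Zu-Pv\|_n^2=\|Zu-mv\|_n^2+\|Wv\|_n^2-2\langle Zu-mv,Wv\rangle_n .$$
Here $\|Wv\|_n^2\ge c_1\|v\|^2$ and $\kappa'\|u\|^2\le2\|Zu-mv\|_n^2+18\|v\|^2$. So the first two terms sum to at least $2c_2(\|u\|^2+\|v\|^2)$, for a constant $c_2$ depending only on $c_1$ and $\kappa'$. By (b) and (c), the cross term is $O_P(\rho)(\|u\|+\|v\|)\|v\|$.

(e) The columns of $Z$ and $M_PZ$ have empirical norm at most $\sqrt{\kappa''}$. Given the design, the errors are independent and sub-Gaussian. A union bound gives the two supremum norm bounds for large $c_0$, and also the bound on $\max_i|\epsilon_i|$.

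For an $n\times K$ matrix $B$ that depends only on the design, the conditional mean of $\|B'\epsilon/n\|^2$ is at most $CK\|B\|^2/n^2$. Apply this to $P$, $W$ and $R$. Finally, $r_2\in\mathcal G_2$ gives $E[W_ir_2(z_i)]=0$, and hence $E\|W'r_2/n\|^2\le\zeta^2E[r_2^2]/n$. ∎
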